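# The Number of States Needed in the Extended Variational Principle for the SK Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational principle of Aizenman, Sims and Starr bounds the pressure of the SK model by coupling $M$ spins to a reservoir of weighted states. We ask how many states the reservoir needs for the bound to become exact as $M\to\infty$. At every positive temperature and in every field we prove an exponential lower bound on this number, with an explicit exponent. The exponent is optimal throughout the replica symmetric region. For hierarchical reservoirs we find the optimal exponent in the whole phase diagram. It is strictly larger than the unrestricted one, except in zero field at $\beta\le1$. It also diverges as the temperature tends to zero, while the unrestricted exponent never exceeds $\log2$. Where replica symmetry is broken, the unrestricted exponent is bounded from both sides but not determined.

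## Introduction

The equilibrium theory of the Sherrington–Kirkpatrick (SK) model [1] rests on Parisi's picture of hierarchically organized states [2]. Guerra showed that this picture gives rigorous bounds [3]. Aizenman, Sims and Starr then showed that any reservoir of weighted states gives a bound, and that the best such bound is asymptotically exact [4]. They asked whether some other organization of the states might do better than a hierarchy.

As far as the limiting value is concerned, it cannot. Talagrand proved the Parisi formula [5], and Panchenko derived ultrametricity from the Ghirlanda–Guerra identities [6]. These results leave open how large an exact reservoir has to be. Ruelle's cascades [7] have infinitely many states, and the cavity reservoirs of [4] have $2^N$ states with $N\gg M$. Smaller examples come from the recent solution of bipartite spin glasses [8–10]. In zero field, the result of Chen, Issa and Mourrat on balanced models [8] implies that a second block of $M$ spins is an exact reservoir. We know of no earlier lower bound on the number of states, and of no earlier determination of a threshold.

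In this work we prove a lower bound for all reservoirs, and construct reservoirs which attain it in the replica symmetric region. We also find the exact threshold for hierarchical reservoirs. The comparison gives a positive answer to the question of [4] once the number of states is limited. Outside the zero-field paramagnetic phase, there is a range of exponents in which a non-hierarchical reservoir gives the true pressure and every hierarchical one misses it by a fixed amount.

Our overlap estimate uses an idea of Aronow and Lopatto [11], developed in [9,10]: given a configuration, the disorder has a log-concave law. In those works a transitive symmetry removes the conditioning. A general reservoir has no such symmetry, and we remove the conditioning by minimizing over its weights.

## The model

The SK pressure at inverse temperature $\beta>0$ and field $h\in\mathbb R$ is $P=\lim P_M$, where
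$$
P_M=\frac1M\,\mathbb E\log\sum_{\sigma\in\{\pm1\}^M}\exp\Big(\frac{\beta}{\sqrt M}\sum_{i<j}J_{ij}\sigma_i\sigma_j+\beta h\sum_i\sigma_i\Big)
$$
and the $J_{ij}$ are independent standard Gaussians.

Let $\zeta$ be the distribution function of a probability measure on $[0,1]$. Let $u=u_\zeta$ solve
$$
\partial_tu+\tfrac{\beta^2}2\big(u''+\zeta\,u'^2\big)=0,\qquad u(1,y)=\log2\cosh y,
$$
and put
$$
\mathcal P(\zeta,y)=u_\zeta(0,y)-\frac{\beta^2}2\int_0^1t\,\zeta(t)\,dt,\qquad \Pi(\beta,y)=\min_\zeta\mathcal P(\zeta,y).
$$
We use the following known facts.

**(P1)** $P=\Pi(\beta,\beta h)$ [5]. The functional $\mathcal P$ is continuous for the $L^1$ distance. It is jointly convex in $(\zeta,y)$, and strictly so along segments on which $\zeta$ varies [12, Theorem 4]. We write $\zeta_*$ for the unique minimizer at $y=\beta h$.

**(P2)** $\Pi$ is convex and differentiable. At $(\beta,\beta h)$ one has $\partial_\beta\Pi=\beta\int_0^1t\zeta_*\,dt$ and $\partial_y\Pi=m$, where $m=u_{\zeta_*}'(0,\beta h)\in(-1,1)$ [12,13].

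**(P3)** For $u=u_{\zeta_*}$, let $dY_t=\beta^2\zeta_*u'(t,Y_t)\,dt+\beta\,dW_t$ with $Y_0=\beta h$, and let $\Gamma(t)=\mathbb E\,u'(t,Y_t)^2$. Every $t$ in the support of $d\zeta_*$ minimizes $\int_t^1(\Gamma(r)-r)\,dr$, and satisfies $\Gamma(t)=t$ and $\Gamma'(t)=\beta^2\mathbb E\,u''(t,Y_t)^2\le1$ [14]. The largest point $q$ of the support is less than 1. It is zero exactly when $h=0$ and $\beta\le1$.

## The Restricted Variational Principle

**Definition.** A finite *random overlap structure* (ROSt) is a possibly random finite family of states $\alpha$, with weights $\xi_\alpha>0$ and unit vectors $v_\alpha$. Its overlaps are $\tilde q_{\alpha\alpha'}=v_\alpha\cdot v_{\alpha'}$. It is *hierarchical* if, almost surely,
$$
|\tilde q_{\alpha\alpha''}|\ge\min\big(|\tilde q_{\alpha\alpha'}|,|\tilde q_{\alpha'\alpha''}|\big)\quad\text{for all }\alpha,\alpha',\alpha''.
$$

Let $\eta_1,\dots,\eta_M$ and $\kappa$ be independent centered Gaussian fields on the states. Each $\eta_i$ has covariance $\tilde q$, and $\kappa$ has covariance $\tilde q^{\,2}$. The functional of [4] is $G_M=\mathcal N-\mathcal D$, where
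$$
\mathcal N=\frac1M\mathbb E\log\sum_{\alpha,\sigma}\xi_\alpha e^{\beta\sum_i(\eta_{i,\alpha}+h)\sigma_i},\qquad
\mathcal D=\frac1M\mathbb E\log\sum_\alpha\xi_\alpha e^{\beta\sqrt{M/2}\,\kappa_\alpha}.
$$
Let $g_M(s)$ be the infimum of $G_M$ over ROSt's with at most $e^{sM}$ states. Let $g_M^U(s)$ be the same infimum over hierarchical ROSt's. By [4, Theorem 1], both are at least $P_M$. The threshold of interest is
$$
s_*=\inf\{s:\ g_M(s)\to P\}.
$$

Three exponents enter the result. The first two are the values at $\zeta_*$ of
$$
s_L(\zeta)=\frac{\beta^2}2\int_0^1\frac{\chi(t)^2}{1-t}\,dt,\qquad s_U(\zeta)=\frac{\beta^2}2\int_0^1t\,\zeta(t)^2\,dt,\qquad\text{where }\chi(t)=\int_t^1\zeta .
$$
The third is $s_I=\operatorname{Ent}(m)-S$. Here $\operatorname{Ent}(m)$ is the entropy of a spin of mean $m$, and
$$
S=P-\beta hm-\beta^2\int_0^1t\zeta_*\,dt\ \ge 0
$$
is the limiting Gibbs entropy per spin.

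**Theorem 1.** *Let $\beta>0$ and $h\in\mathbb R$.*

*i. If $0\le s<s_L$, then $\liminf g_M(s)>P$.*

*ii. If $0\le s<s_U$, then $\liminf g_M^U(s)>P$. If $s>s_U$, then $g^U_M(s)\to P$.*

*iii. If $d\zeta_*$ is a point mass at $q$, then*
$$
s_*=s_L=\frac{\beta^2}4(1-q)^2\Big(1+2\log\frac1{1-q}\Big),\qquad\text{while}\qquad s_U=\frac{\beta^2}4(1-q^2).
$$

*iv. In all cases $s_*\le s_I\le\log2$. Unless $h=0$ and $\beta\le1$, one has $s_I<s_U$. Moreover $s_U\ge\frac1{12}\log\beta-C_h$, where $C_h$ depends only on $h$.*

## Proof

The lower bounds have two steps. We first show that if a reservoir is nearly exact, then after a change of its weights Guerra's bound for its own pressure $\mathcal D$ is nearly attained at $\zeta_*$. We then show that this requires many states. The upper bounds are obtained from trees, and from random samples of a sphere or of a slice of the cube.

We begin with notation for Guerra's recursion. Fix exponents $0=x_0<x_1\le\dots\le x_n\le x_{n+1}=1$ and independent standard Gaussian vectors $z_1,\dots,z_n$, called levels. Let $\nu$ be a finite measure on configurations $\tau$, and let $H(\tau,z)$ be affine in $z$. Define
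$$
X_n=\log\int e^H d\nu,\qquad X_{j-1}=\frac1{x_j}\log\mathbb E_{z_j}e^{x_jX_j},\qquad F=X_0 .
$$
Let $\mathbf E$ be the average over $(\tau,z)$ with probability density
$$
\exp\Big(H-\sum_{j=0}^n(x_{j+1}-x_j)X_j\Big) \tag{1}
$$
relative to $\nu$ and the Gaussian law. Let $\mathbf E_j$ and $\operatorname{Var}_j$ be conditioned on $z_1,\dots,z_j$, with $\mathbf E_{n+1}$ the identity. Let $\tau^l$ be a conditionally independent copy of $\tau$ given $z_1,\dots,z_l$.

The following properties are standard.

**(a)** If $\epsilon U$ is added to $H$, then $\partial_\epsilon X_j=\mathbf E_jU$ and
$$
\partial_\epsilon^2X_j=\sum_{l=j+1}^{n+1}x_l\,\mathbf E_j(\mathbf E_lU-\mathbf E_{l-1}U)^2 .
$$
The last quantity lies between $x_{j+1}\operatorname{Var}_jU$ and $\operatorname{Var}_jU$.

**(b)** $F(H+U)\ge F(H)+x_1^{-1}\log\mathbf E\,e^{x_1U}$. This is Jensen's inequality applied at each level.

**(c)** Each $X_j$ is convex in $z$. Hence (1) and the Brascamp–Lieb inequality [15] give $\operatorname{Var}(e\cdot z\mid\tau)\le1$ for every unit vector $e=e(\tau)$.

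**(d)** Let $K$ be a Gaussian field of unit variance and covariance $C$, built from coordinates of $z_j$ that are used nowhere else. Write
$$
[a,K]=\sqrt{Ma}\,K-Ma/2 .
$$
If $H$ contains this term, integration by parts in (1) gives
$$
\frac1M\partial_aF=-\frac12\sum_{l=j}^n(x_{l+1}-x_l)\,\mathbf E\,C(\tau,\tau^l).
$$
In particular $F/M$ is $\frac12$-Lipschitz in $a$.

**(e)** If $H$ involves only $z_1$ and has variance at most $\beta^2M$, Gaussian concentration gives $0\le F-\mathbb E\log\int e^Hd\nu\le x_1\beta^2M/2$.

Below, $g_j$ and $g_j'$ are separate blocks of coordinates of $z_j$. All other Gaussian fields belong to level 1. By *uniform exponents* we mean $x_j=j\delta$ with $\delta=1/(n+1)$. The next estimate is an argument of Ghirlanda–Guerra type [16].

**Lemma 2.** *Take uniform exponents, and let $H$ contain $\sum_j[a_j,g_j\cdot v(\tau)]$ with $|v(\tau)|=1$. Put $R_l=v(\tau)\cdot v(\tau^l)$. Then $\mathbf ER_l$ is nondecreasing in $l$ and lies in $[0,1]$. If $a_j\ge1/B$ and $\operatorname{Var}(g_j\cdot v)\le B$ for all $j$, then*
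$$
\delta\sum_{l=1}^n\operatorname{Var}R_l\le3\sqrt\delta+o(1)
$$
*as $M\to\infty$, uniformly for fixed $n$ and $B$.*

*Proof.* Put $\bar v_l=\mathbf E_lv$. This is a martingale and $\mathbf ER_l=\mathbf E|\bar v_l|^2$, which proves the first claim. Define
$$
T_l=v\cdot\bar v_l,\qquad A_j=\delta\sum_{l=j}^nT_l,\qquad V_j=\frac{g_j\cdot v}{\sqrt{Ma_j}},\qquad V_{n+1}=1 .
$$
By assumption $\operatorname{Var}V_j=o(1)$. Integration by parts at fixed $\tau$ gives
$$
\mathbf E\,V_j\varphi=\mathbf E(1-A_j)\varphi+(Ma_j)^{-1/2}\,\mathbf E\,v\cdot\nabla_{g_j}\varphi . \tag{2}
$$

Apply (2) for $j$ and $j+1$ to functions of $(\tau,z_1,\dots,z_{j-1})$. Given these variables, $\delta T_j$ and $V_{j+1}-V_j$ then have the same conditional mean, and this mean has variance $o(1)$. Since $T_{j-1}$ is a function of the same variables,
$$
\operatorname{Var}T_j\le\mathbf E(T_j-T_{j-1})^2+o(1)\le\mathbf E|\bar v_j-\bar v_{j-1}|^2+o(1).
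$$
Therefore $\operatorname{Var}A_1\le\delta\sum_j\operatorname{Var}T_j\le\delta+o(1)$.

Next take $j=1$ and $\varphi=A_1-\mathbf EA_1$ in (2). We have $\nabla_{g_1}X_l=\sqrt{Ma_1}\,\bar v_l$. So the lower bound in (a) gives
$$
\delta\sum_l l\delta\;\mathbf E(R_l-T_l)^2\le\operatorname{Cov}(V_1,A_1)+\operatorname{Var}A_1\le\delta+o(1).
$$
Separating the terms with $l\delta\le\sqrt\delta$, we get $\delta\sum_l\mathbf E(R_l-T_l)^2\le2\sqrt\delta+o(1)$. Finally, $\operatorname{Var}R_l=\operatorname{Var}T_l+\mathbf E(R_l-T_l)^2$. $\square$

### i. The lower bound for all reservoirs

Since $G_M$ is an average over realizations, it suffices to consider non-random structures. We may regard their vectors as lying in a finite-dimensional space.

Let $\zeta$ be a step function on $[0,T]$, equal to $x_j$ on $[p_{j-1},p_j)$ and to 1 on $[p_n,T]$, with $p_0=0$. Let $\Phi$ solve
$$
\partial_t\Phi+\tfrac{M\beta^2}2\big(\Delta\Phi+\zeta|\nabla\Phi|^2\big)=0,\qquad\Phi(T,y)=\log\sum_\alpha\xi_\alpha e^{y\cdot v_\alpha}. \tag{3}
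$$
Apply Guerra's interpolation to the reservoir alone:
$$
H_\theta=[\theta\beta^2/2,\kappa]+\sum_j\big[(1-\theta)\beta^2(p_j-p_{j-1}),\,g_j\cdot v_\alpha\big]. \tag{4}
$$
At $\theta=0$, the Cole–Hopf formula gives $F/M=\Phi(0,0)/M-\beta^2T/2$. At $\theta=1$ we have $F/M\ge\mathcal D-\beta^2/4$. Also $\sum_l(x_{l+1}-x_l)p_l^2=T^2-2\int_0^Tt\zeta\,dt$. Thus (d) yields
$$
\frac{\Phi(0,0)}M-\frac{\beta^2}2\int_0^Tt\zeta\,dt+\frac{\beta^2}4(T-1)^2-\mathcal D\ \ge\ \frac{\beta^2}4\int_0^1\sum_{l=1}^n(x_{l+1}-x_l)\,\mathbf E(R_l-p_l)^2\,d\theta . \tag{5}
$$
For $T=1$ we denote the left side by $\mathcal R(\xi,\zeta)$. It is the nonnegative error in Guerra's bound for the reservoir.

Following [9], we handle the external field by fixing the magnetization. Among the $M+1$ slices of constant magnetization, let $\Sigma$ be one with the largest restricted SK pressure, and let $\bar m$ be its magnetization per spin. By Gaussian concentration this pressure tends to $P$. Every limit point of $\bar m$ is then a subgradient of $\Pi(\beta,\cdot)$ at $\beta h$. So $\bar m\to m$ by (P2). Define
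$$
\widehat{\mathcal P}(\zeta)=\min_y\{\mathcal P(\zeta,y)-(y-\beta h)m\}.
$$
The minimum is attained in a fixed compact set, because $u_\zeta(0,y)-|y|$ is uniformly bounded. Hence $\widehat{\mathcal P}$ is continuous. By (P2) and the strict convexity in (P1),
$$
\widehat{\mathcal P}(\zeta)\ge P,\quad\text{with equality only at }\zeta=\zeta_* . \tag{6}
$$

For $0=p_0\le p_1\le\dots\le p_n\le1$, let $\zeta_p$ be the distribution function with mass $\delta$ at each $p_l$, $0\le l\le n$.

**Lemma 3.** *Fix $n$. For every finite non-random structure there are such a sequence $p$, and weights $\xi'$ on a subset of its states, for which*
$$
G_M\ge\widehat{\mathcal P}(\zeta_p)+\mathcal R(\xi',\zeta_p)-C\sqrt\delta-o(1).
$$
*Here $C$ depends only on $\beta$, and $o(1)$ is uniform in the structure.*

*Proof.* Use uniform exponents. Take configurations $\tau=(\sigma,\alpha)$ with $\sigma\in\Sigma$, weights $\xi_\alpha e^{\beta hM\bar m}$, and unit vectors
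$$
v(\tau)=2^{-1/2}\big(\sigma/\sqrt M,\ v_\alpha\big).
$$
Let $K=v\cdot Jv$, where $J$ has independent standard Gaussian entries. Writing $q_{\sigma\sigma'}=\sigma\cdot\sigma'/M$, its covariance is
$$
\tfrac14(q_{\sigma\sigma'}+\tilde q_{\alpha\alpha'})^2\ge q_{\sigma\sigma'}\tilde q_{\alpha\alpha'},
$$
with equality on the diagonal. By Gaussian comparison, the pressure of $\beta\sqrt MK$ is at most $\mathcal N$.

Let $\pi$ be the law of $\alpha$ under (1) for the reservoir alone, with Hamiltonian $[\beta^2/2,\kappa]$. Given numbers $w_\alpha$ and $0=p_0\le p_1\le\dots\le p_n<\infty$, set
$$
H=w_\alpha+[\theta\beta^2,K]+\sum_j[a_j,g_j\cdot v],\qquad a_j=2\beta^2(1-\theta)(p_j-p_{j-1})+\delta^2,
$$
$$
\Psi(\theta,p,w)=\frac FM-\frac1{M\delta}\log\sum_\alpha\pi_\alpha e^{\delta w_\alpha}+\frac{\beta^2}2\Big(1+(1-\theta)\,\delta\sum_lp_l^2\Big).
$$
By (d),
$$
\partial_{p_l}\Psi=\beta^2(1-\theta)\delta\,(p_l-\mathbf ER_l),\qquad\partial_\theta\Psi=-\frac{\beta^2\delta}2\sum_{l=1}^n\mathbf E(R_l-p_l)^2. \tag{7}
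$$

*The minimizer.* Fix $\theta<1$ and let $\phi(\theta)=\min_{p,w}\Psi$, allowing $w_\alpha=-\infty$. The minimum exists for two reasons. First, $\Psi$ is coercive in $p$. Second, $\Psi$ is unchanged by adding a constant to $w$, so $e^w$ may be taken in a closed simplex. At a minimizer, discard the states with $w_\alpha=-\infty$.

By Lemma 2, the sequence $(\mathbf ER_l)$ is an admissible value of $p$. Moving $p$ towards it and using (7) shows that $p_l=\mathbf ER_l\in[0,1]$. Thus all first derivatives of $\Psi$ in $p$ vanish. Those in $w$ vanish too, which means that $\alpha$ has law proportional to $\pi_\alpha e^{\delta w_\alpha}$ under $\mathbf E$.

*The second variation.* Fix $j$ and put $\omega=\sqrt M\,\mathbf E(g_j\cdot v\mid\tau)$. Permutations of the sites act transitively on $\Sigma$ and preserve the model, so $\omega$ depends on $\alpha$ only. For $\epsilon\ge0$, replace $w$ by $w-\epsilon\omega$. At the same time replace $\sqrt{a_j}$ by $\sqrt{a_j}+\epsilon$, by raising $p_j,\dots,p_n$ equally.

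The Hamiltonian changes by a non-random concave function of $\epsilon$, plus $\epsilon U$ with $U=\sqrt M\,g_j\cdot v-\omega$. By (c), $\operatorname{Var}U\le M$. The first derivative of $\Psi$ in $\epsilon$ is zero, so minimality and (a) give
$$
0\le M\,\partial_\epsilon^2\Psi\le\operatorname{Var}U-\delta\operatorname{Var}\omega+C'M,
$$
where $C'$ depends only on $\beta,n,\theta$. Hence
$$
\operatorname{Var}(g_j\cdot v)\le1+(1+C')/\delta .
$$
Lemma 2 and (7) now give $\partial_\theta\Psi\ge-\frac32\beta^2\sqrt\delta-o(1)$ at every minimizer.

*The endpoints.* The function $\phi$ is $2\beta^2$-Lipschitz. Wherever it is differentiable, its derivative equals $\partial_\theta\Psi$ at a minimizer. By dominated convergence, (d) and (e),
$$
\phi(0)\le\Psi(1,0,0)+\tfrac32\beta^2\sqrt\delta+o(1)\le\mathcal N+C\sqrt\delta+o(1). \tag{8}
$$

Take a minimizer at $\theta=0$, normalized by $\sum_\alpha\pi_\alpha e^{\delta w_\alpha}=1$, and set $\xi'=\xi e^w$. By (b) and (e),
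$$
\mathcal D(\xi')\ge\mathcal D(\xi)-C\delta. \tag{9}
$$
Removing the terms $\delta^2$ from the $a_j$ changes $F/M$ by at most $\delta$. Then $F/M$ is the sum of a reservoir part and a spin part. The reservoir part is $\Phi(0,0)/M-\beta^2/2$, with weights $\xi'$, order parameter $\zeta_p$ and $T=1$.

For the spin part, choose $y$ with $u_{\zeta_p}'(0,y)=\bar m$. This $y$ is uniformly bounded. On the full cube with external field $y$, the spins are independent under (1) and have mean $\bar m$. So $\Sigma$ has probability at least $1/(M+1)$. Apply (b) with $U=\log\mathbf 1_\Sigma$. The spin part is then at least
$$
u_{\zeta_p}(0,y)-\beta^2/2-(y-\beta h)m-o(1).
$$
Since $\delta\sum_lp_l^2=1-2\int_0^1 t\zeta_p\,dt$, we obtain
$$
\phi(0)\ge\widehat{\mathcal P}(\zeta_p)+\mathcal R(\xi',\zeta_p)+\mathcal D(\xi')-\delta-o(1).
$$
Together with (8) and (9), this proves the lemma. $\square$

The number of states enters through the next inequality. The entropy computation in its proof is familiar from stochastic localization [17].

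**Lemma 4.** *If there are at most $e^{sM}$ states, then for all weights $\xi$ and every step distribution function $\zeta$ with $\zeta(0)>0$,*
$$
\mathcal R(\xi,\zeta)\ge\frac{(s_L(\zeta)-s)_+^2}{4\beta^2}.
$$

*Proof.* Let $c$ be a nondecreasing step function with $\zeta\le c\le1$, and put $\hat c(t)=\int_0^tc$. For $\epsilon\ge0$, let $\Phi_\epsilon$ solve
$$
\partial_t\Phi_\epsilon+\tfrac{M\beta^2}2\big((1+2\epsilon c)\Delta\Phi_\epsilon+(\zeta+\epsilon c^2)|\nabla\Phi_\epsilon|^2\big)=0
$$
on $[0,1]$, with the terminal data of (3).

The time change $t\mapsto t+2\epsilon\hat c(t)$ turns this into (3), with $T=1+2\epsilon\hat c(1)$ and order parameter $(\zeta+\epsilon c^2)/(1+2\epsilon c)$. This ratio lies in $(0,1]$. It increases with $\zeta$, and also with $c$ when $c\ge\zeta$, so it is nondecreasing in $t$. Hence (5) gives
$$
\mathcal D\le\frac{\Phi_\epsilon(0,0)}M-\frac{\beta^2}2\int_0^1(t+2\epsilon\hat c)(\zeta+\epsilon c^2)\,dt+\beta^2\epsilon^2. \tag{10}
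$$

Consider the diffusion started at 0 with drift $M\beta^2(\zeta+\epsilon c^2)\nabla\Phi_\epsilon$ and variance $M\beta^2(1+2\epsilon c)$ per unit time in each coordinate. Its generator is the linearization of the equation. Averaging along it gives
$$
\partial_\epsilon\Phi_\epsilon(0,0)=\frac{M\beta^2}2\,\mathbb E\int_0^1\big(2c\,\Delta\Phi_\epsilon+c^2|\nabla\Phi_\epsilon|^2\big)dt .
$$

Put $\rho_\alpha=\partial\Phi_\epsilon/\partial\log\xi_\alpha$. By (a), these numbers form a probability vector with $\sum_\alpha\rho_\alpha v_\alpha=\nabla\Phi_\epsilon$. Setting $\mathcal I=\sum_\alpha|\nabla\rho_\alpha|^2/\rho_\alpha$, we get
$$
2c\,\Delta\Phi_\epsilon=2c\sum_\alpha(v_\alpha-\nabla\Phi_\epsilon)\cdot\nabla\rho_\alpha\le c^2\big(1-|\nabla\Phi_\epsilon|^2\big)+\mathcal I .
$$
Each $\rho_\alpha$ solves the linearized equation, so it is a martingale along the diffusion. By Itô's formula, the entropy $-\sum_\alpha\rho_\alpha\log\rho_\alpha$ has drift $-\frac{M\beta^2}2(1+2\epsilon c)\mathcal I$. This entropy stays in $[0,sM]$. Consequently
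$$
\frac1M\partial_\epsilon\Phi_\epsilon(0,0)\le s+\frac{\beta^2}2\int_0^1c^2\,dt .
$$

Integrate in $\epsilon$, substitute in (10), and use $\int\hat c\,\zeta=\int c\chi$. The result is
$$
\mathcal R(\xi,\zeta)\ge\epsilon\Big(\frac{\beta^2}2\int_0^1\big(2c\chi-(1-t)c^2\big)dt-s\Big)-\beta^2\epsilon^2 .
$$
The function $\chi(t)/(1-t)$ is nondecreasing and lies between $\zeta$ and 1. Let $c$ approach it through its left-endpoint values on partitions that contain the jumps of $\zeta$. The coefficient of $\epsilon$ then tends to $s_L(\zeta)-s$. Optimizing over $\epsilon$ finishes the proof. $\square$

Combine Lemmas 3 and 4, and let $M\to\infty$ and then $n\to\infty$:
$$
\liminf g_M(s)\ge\min_\zeta\Big\{\widehat{\mathcal P}(\zeta)+\frac{(s_L(\zeta)-s)_+^2}{4\beta^2}\Big\}. \tag{11}
$$
The expression in braces is continuous on the compact set of distribution functions. By (6), its minimum exceeds $P$ when $s<s_L(\zeta_*)$. This proves i.

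### ii. Hierarchical reservoirs

*Necessity.* Suppose that $\liminf g_M^U(s)\le P$. Apply Lemma 3 along a subsequence, with $\delta\to0$ slowly. By (6), we obtain hierarchical structures with at most $e^{sM}$ states for which $\zeta_p\to\zeta_*$ and $\mathcal R(\xi',\zeta_p)\to0$. By (5), we may choose $\theta\to1$ such that, for the Hamiltonian (4) with weights $\xi'$,
$$
\delta\sum_l\mathbf E(R_l-p_l)^2\to0. \tag{12}
$$

Let $0=t_0<\dots<t_L=1$ contain all the $p_l$ and all the values of $|\tilde q|$. The relation $|\tilde q_{\alpha\alpha'}|\ge t_i$ is an equivalence relation. Attach independent standard Gaussians to its classes, and let $\gamma_{i,\alpha}$ belong to the class of $\alpha$. We can then realize $\kappa$, and define a companion field, by
$$
\kappa_\alpha=\sum_i\sqrt{t_i^2-t_{i-1}^2}\;\gamma_{i,\alpha},\qquad
\kappa^\circ_\alpha=\sum_i\zeta_p(t_{i-1})\sqrt{t_i^2-t_{i-1}^2}\;\gamma_{i,\alpha}.
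$$
The variance of $\kappa_\alpha^\circ$ is $V=\int_0^12t\zeta_p^2\,dt\le1$. Its covariance with $\kappa_{\alpha'}$ is $\Theta(|\tilde q_{\alpha\alpha'}|)$, where $\Theta(r)=\int_0^r2t\zeta_p\,dt$. Integration by parts in (1), followed by (12), gives
$$
\mathbf E\kappa^\circ_\alpha=\beta\sqrt{M\theta/2}\,\Big(\Theta(1)-\delta\sum_{l=1}^n\mathbf E\,\Theta(|R_l|)\Big)=\beta\sqrt{M/2}\,\big(V+o(1)\big).
$$

On the other hand, $\max_\alpha\kappa_\alpha^\circ$ is a 1-Lipschitz function of $z_1$, and its Gaussian mean is at most $\sqrt{2sMV}$. Under $\mathbf E$, the level $z_1$ has density $e^{\delta(X_1-X_0)}$, where $X_1$ is $\beta\sqrt M$-Lipschitz. By the Gaussian logarithmic Sobolev inequality, the relative entropy of this density is at most $\delta^2\beta^2M/2$. The entropy inequality then gives
$$
\mathbf E\kappa_\alpha^\circ\le\sqrt{2sMV}+\delta\beta\sqrt M .
$$
Comparing the last two displays, $s\ge\lim\beta^2V/4=s_U$.

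*Sufficiency.* We use a finite Derrida–Gardner tree [7]. Approximate $\zeta_*$ by a step function $\zeta$ equal to $x_j>0$ on $[p_{j-1},p_j)$, with $p_n=1$. Give each vertex of depth $j-1$ exactly $\lceil e^{Ms_j}\rceil$ children, where
$$
s_j=\tfrac{\beta^2}4x_j^2\,(p_j^2-p_{j-1}^2).
$$
The states are the leaves, each of weight 1. Two leaves have overlap $p_j$ when their paths from the root share $j$ edges. We have $\sum_j s_j=s_U(\zeta)$ and $\sum_j s_j/x_j=\frac{\beta^2}2\int_0^1 t\zeta\,dt$.

Follow the largest increment of $\kappa$ at each vertex. This gives $\mathcal D\ge2\sum_js_j/x_j-o(1)$. For $\mathcal N$, work up from the leaves, using $(\sum Z_i)^{x_j}\le\sum Z_i^{x_j}$ and Jensen's inequality at each depth. This gives
$$
\mathcal N\le u_\zeta(0,\beta h)+\sum_js_j/x_j+o(1).
$$
Thus $G_M\le\mathcal P(\zeta,\beta h)+o(1)$. Letting $\zeta\to\zeta_*$ proves ii.

### iii. The replica symmetric region

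The next two lemmas are used for both iii and iv. Let $\nu_M$ be probability measures on unit vectors in finite-dimensional spaces. Define $\mathcal N$ and $\mathcal D$ for them with integrals in place of sums. Let $q_*(x)$, $0<x<1$, be the quantile function of $\zeta_*$.

For uniform exponents, let $F_\nu(a)$ be the value of $F$ for $H=\sum_j[a_j,g_j\cdot v]$. Write $r(x)=\sum_{j\delta\le x}a_j$. The following bound is proved by Mourrat's method of working at a maximum point [18]; see also [10].

**Lemma 5.** *Suppose there is a constant $E_0$ such that, for each $n$ and uniformly in $a\in[0,\infty)^n$,*
$$
\frac{F_\nu(a)}M\le E_0-\frac12\int_0^1q_*r\,dx+o(1)\Big(1+\sum_ja_j\Big). \tag{13}
$$
*Then $\limsup\mathcal N(\nu_M)\le E_0+u_{\zeta_*}(0,\beta h)$.*

*Proof.* For $1\le l\le n$, let $p_l$ be the mean of $q_*$ on $[l\delta,(l+1)\delta]$, and set $p_0=0$. On pairs $(\sigma,v)$, with $\sigma$ in the full cube, take
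$$
H=\beta h\sum_i\sigma_i+\Big[\theta\beta^2,\frac{\eta\cdot\sigma}{\sqrt M}\Big]+\sum_j\Big[(1-\theta)\beta^2(p_j-p_{j-1}),\frac{g_j'\cdot\sigma}{\sqrt M}\Big]+\sum_j[a_j,g_j\cdot v].
$$
For $0<\epsilon<1$ put
$$
\Psi(\theta,a)=\frac FM+\frac12\int_0^1q_*r\,dx+\epsilon\sum_j(\log a_j-a_j).
$$
Let $R_l'$ be the overlap of the spins of $\tau$ and $\tau^l$. By (d),
$$
\partial_\theta\Psi=\frac{\beta^2\delta}2\sum_l\mathbf E\,R_l'(p_l-R_l).
$$
This derivative is bounded. So by (13), for large $M$, $\Psi(\theta,\cdot)$ has a maximum in $(0,\infty)^n$. At a maximizer,
$$
\frac\delta2\sum_{l\ge j}(p_l-\mathbf ER_l)=\epsilon-\frac\epsilon{a_j}. \tag{14}
$$
In particular $a_j\ge\epsilon/2$. The second derivative in $\sqrt{a_j}$ is nonpositive, which by (a) gives $\delta\operatorname{Var}(g_j\cdot v)\le7$. Thus Lemma 2 applies.

The sequence $\mathbf ER_l'$ is nondecreasing and lies in $[0,1]$. Summation by parts in (14) therefore gives $\frac\delta2\sum_l\mathbf ER_l'\,(p_l-\mathbf ER_l)\le\epsilon$. Bounding $\operatorname{Cov}(R_l',R_l)$ by Lemma 2, we find at every maximizer
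$$
\partial_\theta\Psi\le\beta^2(\epsilon+\delta^{1/4})+o(1).
$$
The same bound holds for the increase of $\max_a\Psi$ between $\theta=0$ and $\theta=1$.

At $\theta=0$, (13) bounds the maximum by $E_0+u_{\zeta_p}(0,\beta h)-\beta^2/2+o(1)$. At $\theta=1$, the choice $a_j=\epsilon$ shows that it is at least $\mathcal N-\beta^2/2-n\epsilon(2+|\log\epsilon|)$. Let $M\to\infty$, then $\epsilon\to0$, then $n\to\infty$. $\square$

The second lemma is a standard estimate on the size of an importance sample (compare [19]). Write $\mathcal D_M(b)$ for $\mathcal D(\nu_M)$ at inverse temperature $b$.

**Lemma 6.** *Assume (13). Let $D$ be a function differentiable at $\beta$, with $\limsup\mathcal D_M(b)\le D(b)$ for $b$ near $\beta$, and*
$$
\mathcal D_M(\beta)\to D(\beta)=E_0+\frac{\beta^2}2\int_0^1t\zeta_*\,dt. \tag{15}
$$
*Then $s_*\le\beta D'(\beta)-D(\beta)$.*

*Proof.* Put $I=\beta D'(\beta)-D(\beta)$ and fix $s>I$. As states take $\lfloor e^{sM}\rfloor$ independent samples from $\nu_M$, with equal weights summing to 1. By Jensen's inequality, sampling does not increase $\mathcal N$.

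Fix a small $\epsilon>0$ and consider the set where $|\kappa/\sqrt{2M}-D'(\beta)|\le\epsilon$. By Gaussian concentration and Chernoff's bound, it carries at least half of the Gibbs mass of $\nu_M$, with probability tending to one. Its $\nu_M$-measure is then at least $e^{-M(I+2\beta\epsilon)}$. Since $s>I+2\beta\epsilon$, its empirical measure is at least half as large, again with probability tending to one.

On this event, the logarithm of the sampled partition function is at least $M(D(\beta)-4\beta\epsilon)$. That logarithm is always at least the sample average of $\beta\sqrt{M/2}\,\kappa$, which has second moment $O(M)$. So the exceptional event is negligible in the lower bound, and the sampled structure has $\liminf\mathcal D\ge D(\beta)$. With Lemma 5 and (15), $\limsup G_M\le\mathcal P(\zeta_*,\beta h)=P$. $\square$

Now let $d\zeta_*$ be a point mass at $q$. Direct integration gives the stated values of $s_L$ and $s_U$. If $q=0$ they coincide, and iii follows from i and ii.

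Assume $q>0$. Put $\lambda=\beta^2(1-q)^2$ and $d=\lceil\lambda M\rceil$. Let $\nu_M$ be uniform on the unit sphere of $\mathbb R^{d+3}$. A coordinate of $v$ has density proportional to $(1-t^2)^{d/2}$. Using $\log w\le w-1$ with $w=b(1-t^2)/d$, we get, uniformly in $b>0$ and $y$,
$$
\log\int e^{y\cdot v}d\nu_M\le\frac{|y|^2}{2b}+\frac12\Big(b-d-d\log\frac bd\Big)+O(\log d).
$$
Set $b_0=d/(1-q)$, $b_j=b_{j-1}+Mx_ja_j$, and $b=b_n$. The Gaussian integral at level $j$ changes $b_j$ to $b_{j-1}$ in the quadratic term. It also adds $\frac{d+3}{2x_j}\log(b_j/b_{j-1})$. Hence
$$
2F_\nu(a)\le d\Big(\frac q{1-q}+\log(1-q)\Big)+\sum_j\Big\{\Big(\frac{d+3}{x_j}-d\Big)\log\frac{b_j}{b_{j-1}}-M(1-x_j)a_j\Big\}+O(\log d).
$$
Since $\log(b_j/b_{j-1})\le Mx_ja_j/b_0$, the $j$th summand is at most $Ma_j\big(3/d-q(1-x_j)\big)$. Also $\sum_j(1-x_j)a_j=\int_0^1r\,dx$. This proves (13) with
$$
E_0=\frac\lambda2\Big(\frac q{1-q}+\log(1-q)\Big).
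$$

The quantity $\mathcal D_M(b)$ is the pressure of the spherical SK model. For $b>\sqrt\lambda$ its limit is [20]
$$
D(b)=\lambda\Big(\frac b{\sqrt\lambda}-\frac12\log\frac b{\sqrt\lambda}-\frac34\Big).
$$
Substituting $\beta/\sqrt\lambda=1/(1-q)$ verifies (15), and gives
$$
\beta D'(\beta)-D(\beta)=\lambda\Big(\frac14+\frac12\log\frac1{1-q}\Big)=s_L.
$$
Lemma 6 and part i now prove iii.

### iv. The remaining bounds

*The bound $s_*\le s_I$.* Let $\nu_M$ be uniform on $\Sigma/\sqrt M$. Let $\psi(r,y)$ be the value of $F$ for a single spin, with $H=y\sigma+\sum_j(\sqrt{a_j}\,g_j\sigma-a_j/2)$. It extends by continuity to bounded nondecreasing paths $r\ge0$. For $r_*=\beta^2q_*$ we have $\psi(r_*,y)=u_{\zeta_*}(0,y)-\beta^2/2$.

We use the following result of Boursier and Mourrat [9, Section 6], proved for $m=0$ in [8]:

> For each $m\in[-1,1]$, the function $\hat\psi(r)=\inf_y\{\psi(r,y)-ym\}$ is concave on nonnegative nondecreasing paths.

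At $r_*$ the infimum is attained at $y=\beta h$. The derivative of $\psi(\cdot,\beta h)$ at $r_*$ in the direction $r-r_*$ is $-\frac12\int_0^1\Gamma(q_*)(r-r_*)\,dx$. For step paths this formula is (d). It extends to general paths because $u_\zeta'$ and $u_\zeta''$ depend continuously on $\zeta$ in the uniform norm [12, Proposition 2]. By (P3), $\Gamma(q_*)=q_*$. Concavity therefore gives
$$
\hat\psi(r)\le\hat\psi(r_*)-\frac12\int_0^1q_*(r-r_*)\,dx .
$$

Enlarging $\Sigma$ to the full cube shows that, for every $y$,
$$
F_\nu(a)/M\le\psi(r,y)-y\bar m-M^{-1}\log|\Sigma| .
$$
The minimizer in $\hat\psi(r)$ is $O(1+\sum_j a_j)$, because $\psi(r,y)\ge|y|-\frac12\sum_j a_j$ and $\psi(r,0)\le\log2$. So (13) holds with
$$
E_0=\hat\psi(r_*)+\frac{\beta^2}2\int_0^1q_*^2\,dx-\operatorname{Ent}(m).
$$

Take $D(b)=\Pi(b,\beta h)-\beta hm-\operatorname{Ent}(m)$. It bounds $\limsup\mathcal D_M(b)$, and by the choice of $\Sigma$ it is the limit at $b=\beta$. Identity (15) follows from $\int q_*^2\,dx=1-2\int t\zeta_*\,dt$. By (P2), $\beta D'(\beta)-D(\beta)=s_I$. Lemma 6 gives $s_*\le s_I\le\log2$.

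*The inequality $s_I<s_U$.* Assume $q>0$. In the notation of (P3), put $m_t=u'(t,Y_t)$ and $k_t=u''(t,Y_t)>0$. By Itô's formula, $dm_t=\beta k_t\,dW_t$, and $k_t$ has drift $-\beta^2\zeta_*k_t^2$ [12, Lemma 2]. Also $m_q=\tanh Y_q$ and $k_q=1-m_q^2$. Conditioning on the path up to time $t\le q$,
$$
1-m_t^2=\mathbb E_t\Big(k_q+\beta^2\int_t^qk_r^2\,dr\Big),\qquad k_t=\mathbb E_t\Big(k_q+\beta^2\int_t^q\zeta_*k_r^2\,dr\Big). \tag{16}
$$

In the integrals over $[0,q]$ of $\zeta_*\Gamma\,dt$, $t\zeta_*\,d\Gamma$ and $t\zeta_*^2\,d\Gamma$, we may replace $\Gamma(t)$ by $t$. Indeed, $\Gamma(t)=t$ on the support, and $\zeta_*=0$ below it. On each gap inside the support, $\zeta_*$ is constant, while by (P3) the function $\Gamma(t)-t$ has zero integral and vanishes at both ends.

Put $L=\int_0^qt\zeta_*\,dt$. Itô's formula and (16) then give
$$
\mathbb E\log2\cosh Y_q=u(0,\beta h)+\tfrac{\beta^2}2(L-1+q),\qquad\mathbb E\,Y_qm_q=\beta hm+\beta^2\big(2L+q(1-q)\big).
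$$
The difference of these two quantities is $\mathbb E\operatorname{Ent}(m_q)$, and it equals $S+\frac{\beta^2}4(1-q)^2$. Since $\operatorname{Ent}''(m)=-1/(1-m^2)$, we obtain
$$
s_I=\frac{\beta^2}2\int_0^q\mathbb E\frac{k_t^2}{1-m_t^2}\,dt+\frac{\beta^2}4(1-q)^2 .
$$
Apply the Cauchy–Schwarz inequality to (16). It is strict for $t<q$, because $\zeta_*<1$ on $[t,q)$. Thus
$$
\mathbb E\frac{k_t^2}{1-m_t^2}<1-q+\int_t^q\zeta_*^2\,d\Gamma .
$$
Integrating over $t$ gives
$$
s_I<\frac{\beta^2}2\int_0^qt\zeta_*^2\,dt+\frac{\beta^2}4(1-q^2)=s_U.
$$

*Growth of $s_U$.* We may assume $\beta\ge2$. By (P3), $\mathbb E\cosh^{-4}Y_q\le\beta^{-2}$. Hence $1-q=\mathbb Ek_q\le\frac12$, and the event $|Y_q|\le1$ has probability at most $C\beta^{-2}$. If the drift of $Y$ is removed, this event has probability at least $c_h/\beta$.

Put $\Lambda=\beta^2\int_0^1\zeta_*^2\,dt$. Since $|u'|\le1$, the Girsanov density that removes the drift has third moment at most $e^{3\Lambda}$. Hölder's inequality gives
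$$
c_h/\beta\le(C\beta^{-2})^{2/3}e^\Lambda .
$$
Finally $\Lambda\le4s_U$, because $\zeta_*$ is nondecreasing. Therefore $s_U\ge\frac1{12}\log\beta-C_h$. This completes the proof of Theorem 1. $\square$

## Discussion

The variational class of [4] cannot be reduced to structures with subexponentially many states, even at high temperature. For $h=0$ and $\beta\le1$ the threshold is $\beta^2/4$, and mutually orthogonal states attain it. Everywhere else, for $s_I<s<s_U$, Theorem 1 gives
$$
\lim g_M(s)=P<\liminf g_M^U(s).
$$
This includes the replica symmetric region in a nonzero field. There the optimal exponent is attained by random points on a sphere of dimension about $\beta^2(1-q)^2M$.

There is no conflict with the ultrametricity of Gibbs measures [6]. That property concerns a few states sampled after the disorder has acted. Our hierarchy condition concerns all the states of the reservoir, fixed before the disorder is drawn.

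Where replica symmetry is broken, we have proved only $s_L\le s_*\le s_I$. In zero field these bounds appear to be close. The empirical zero-temperature order parameter of [21] gives $s_L\approx0.70$, which agrees with $\log2$ to within the accuracy of that fit. This is a numerical indication and not a proof. The exact value of $s_*$ in the glass phase remains open.
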